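# A short proof of the oracle inequality for Hermite density estimation on ℝ

Claude

*Autonomous unpublished manuscript*

**Abstract** Belomestny, Comte and Genon-Catalot (2019) showed that the Hermite projection estimator of a density, with dimension selected by an empirical variance penalty, satisfies an oracle inequality with a remainder of order $1/n$. We give an elementary and self-contained proof of this theorem. It uses neither Talagrand's inequality, nor asymptotics of Hermite functions, nor a lower bound on the variance. Because the models are nested, the union bound over all dimensions reduces to two events, and each is controlled by Markov's inequality. The positivity assumption on the density is not needed, dimensions up to $n^2$ are allowed, and the remainder is explicit and depends on the density only through its sup-norm.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with a common bounded density $f$ on $\mathbb R$. A projection estimator of $f$ keeps $m$ empirical coefficients in an orthonormal basis, and $m$ has to be chosen from the data. The general theory of such choices by penalization is developed in Barron et al. (1999) and Massart (2007, Chapter 7). For the Hermite basis, Belomestny et al. (2019) penalize by an unbiased estimator of the variance bound. Their main result, Theorem 1, states that the selected estimator achieves the best bias–variance trade-off, up to a factor 4 and a term $C'/n$.

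Their proof applies Talagrand's inequality, in the form of Klein and Rio (2005), to each model and adds up the bounds. To control the sum, they show that the variance grows at least like $\sqrt m$. This requires an asymptotic formula for the Hermite functions and the assumption that $f$ is bounded away from zero on an interval. The random penalty is then handled by Bernstein's inequality and a second union bound.

We know of no simpler proof of this theorem, and the closest results do not contain it. Lerasle (2012) treats data-driven penalties for general models, also through Talagrand's inequality, under an assumption which forces the oracle risk to be of larger order than $1/n$. Brenner Miguel and Johannes (2020) allow Hermite dimensions up to $n^2$, but with a different penalty and a moment condition.

The proof given here rests on one observation. The stochastic error, the penalty and the mean of the penalty all increase with $m$. Hence, at a given level $t$, only two consecutive models have to be examined, and an integral over $t$ replaces the sum over $m$. The growth rate of the variance then plays no role. Crude tail bounds are sufficient, and we prove them directly.

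The ingredients have predecessors. That ordering removes the cost of the number of models is known in regression from Kneip (1994) and Cao and Golubev (2006), and our integration over levels is a continuous form of the usual peeling device. Exponential supermartingales for the norm of a vector-valued sum are used by Pinelis (1994). The idea of bounding this norm pathwise by a real martingale plus a drift is taken from Rakhlin and Sridharan (2015); we carry it out with the standard smoothing $(t+|x|^2)^{1/2}$ of the norm. Sharper tail bounds than ours are known, for instance from Talagrand's inequality; see also Janz (2026, Proposition 4.6). The lower tail of the penalty is treated by the classical argument for nonnegative summands (see Maurer 2003).

Section 2 defines the estimator and states the results. Section 3 compares them with the original theorem and derives a rate of convergence. Section 4 contains some final remarks, and Sect. 5 gives all the proofs.

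## 2 Hermite projection estimators

### 2.1 Hermite functions

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L^2(\mathbb R)$. For $j\ge0$, let

$$h_j(x)=\frac{(-1)^j}{(2^jj!\sqrt\pi)^{1/2}}\,e^{x^2/2}\frac{d^j}{dx^j}e^{-x^2}.$$

We use two textbook facts (Szegő 1975, Chapter 5): $(h_j)_{j\geq 0}$ is an orthonormal basis of $\mathbb L^2(\mathbb R)$, and

$$-h_j''(x)+x^2h_j(x)=(2j+1)h_j(x).\tag{1}$$

**Proposition 1** *For all $m\ge1$ and $x\in\mathbb R$, $\ \sum_{j=0}^{m-1}h_j^2(x)\le\sqrt{2m}$.*

A bound of this order is known, see e.g. Comte and Lacour (2023). We include a short proof to keep the argument self-contained.

### 2.2 Estimator and variance term

Set $a_j=\langle f,h_j\rangle$, $\hat a_j=n^{-1}\sum_{i=1}^nh_j(X_i)$, and

$$f_m=\sum_{j=0}^{m-1}a_jh_j,\qquad \hat f_m=\sum_{j=0}^{m-1}\hat a_jh_j.$$

The argument involves three sequences, all nondecreasing in $m$:

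$$Z_m=n\sum_{j=0}^{m-1}(\hat a_j-a_j)^2,\qquad \widehat V_m=\frac1n\sum_{i=1}^n\sum_{j=0}^{m-1}h_j^2(X_i),\qquad V_m=\mathbb E\widehat V_m.$$

Note that $\mathbb EZ_m=\sum_{j<m}\mathrm{Var}(h_j(X_1))\le V_m$.

### 2.3 Model selection

Let $m_n$ be any integer with $1\le m_n\le n^2$, let $\mathcal M_n=\{1,\dots,m_n\}$, and choose

$$\hat m\in\arg\min_{m\in\mathcal M_n}\Big\{-\|\hat f_m\|^2+\kappa\frac{\widehat V_m}n\Big\}.\tag{2}$$

Throughout, $f$ is bounded, hence square integrable, and we define $b>0$ by

$$b^2=\max(\|f\|_\infty,6).$$

**Theorem 1** *For every bounded density $f$ and every $\kappa\ge15/2$,*

$$\mathbb E\|\hat f_{\hat m}-f\|^2\le4\min_{m\in\mathcal M_n}\Big(\|f-f_m\|^2+\kappa\frac{V_m}n\Big)+\frac{5000\,b^2}n.$$

The probabilistic input concerns one model at a time. It says that $Z_m$ is unlikely to exceed a level above $2V_m$, and that $3\widehat V_m$ is unlikely to fall under a level below $2V_m$.

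**Proposition 2** *Let $1\le m\le n^2$ and $t>0$.*

(i) *If $2V_m\le t$, then $\mathbb P(Z_m>t)\le10\,e^{-\sqrt t/(7b)}$.*

(ii) *If $2V_m>t$, then $\mathbb P(3\widehat V_m\le t)\le e^{-t/60}$.*

## 3 Comparison and rates of convergence

### 3.1 Comparison with the original theorem

Belomestny et al. (2019, Theorem 1) use the rule (2), with $m_n$ the integer part of $(n/\log n)^{6/5}$. This is at most $n^2$ for every $n\ge2$, since $m_2=3$ and $\log n>1$ for $n\geq 3$. They assume that $f$ is bounded, and bounded away from zero on some interval. They state the inequality with leading constant 4 and a remainder $C'/n$, where $C'$ depends on $\|f\|_\infty$, and they indicate that $\kappa\ge8$ is sufficient. Theorem 1 above contains all of these assertions, without the positivity assumption.

On two points, the present argument also gives more than the original one.

- The original remainder involves a bound on $\sum_{m\in\mathcal M_n}e^{-a\sqrt{V_m}}$, for some $a>0$. This sum cannot be bounded in terms of $\|f\|_\infty$ alone: when $f$ is translated to infinity, each $V_m$ tends to 0 and the sum tends to $m_n$. Our remainder is uniform over all densities with a given sup-norm.
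- As printed, the last step of the original proof absorbs $16V_{\hat m}/n$ into $\kappa V_{\hat m}/(2n)$, which requires $\kappa\ge32$. Theorem 1 confirms the announced value 8.

### 3.2 Rates on Sobolev-Hermite balls

Take $m_n=n^2$ and $\kappa\geq 15/2$, and suppose that $\sum_jj^sa_j^2\le L$ for some $s>0$. Then $\|f-f_m\|^2\le Lm^{-s}$, and $V_m\le\sqrt{2m}$ by Proposition 1. The choice $m=\lceil n^{2/(2s+1)}\rceil$ in Theorem 1 gives

$$\mathbb E\|\hat f_{\hat m}-f\|^2\le(4L+8\kappa)\,n^{-2s/(2s+1)}+\frac{5000\,b^2}n.$$

Thus, for bounded densities, the selected estimator reaches the usual Sobolev rate for every $s>0$, with no moment condition.

## 4 Concluding remarks

The Hermite functions enter the proof of Theorem 1 only through the bound $\sum_{j<m_n}h_j^2\le\sqrt2\,n$. The theorem therefore holds, with the same proof, for any orthonormal basis satisfying this bound. Nestedness, on the other hand, is essential to the argument.

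We have not optimized the numerical constants. In particular, we make no claim about the value $\kappa=4$ used in the simulations of Belomestny et al. (2019).

## 5 Proofs

### 5.1 Proof of Proposition 1

Let $g=\sum_{j<m}c_jh_j$. An integration by parts and (1) give

$$\|g'\|^2\le\int\big(g'(y)^2+y^2g(y)^2\big)\,dy=\sum_{j<m}(2j+1)c_j^2\le2m\|g\|^2.$$

(The resulting inequality also appears as Lemma 2 in Belomestny et al. 2019.) Hence

$$g(x)^2=\int_{-\infty}^xgg'-\int_x^{+\infty}gg'\le\|g\|\,\|g'\|\le\sqrt{2m}\,\|g\|^2.$$

For $c_j=h_j(x)$, both $g(x)$ and $\|g\|^2$ equal $\sum_{j<m}h_j^2(x)$, and the result follows. $\square$

### 5.2 Proof of Proposition 2

Write $|\cdot|$ for the Euclidean norm and set $H(x)=n^{-1/2}(h_0(x),\dots,h_{m-1}(x))\in\mathbb R^m$. As $m\le n^2$, Proposition 1 gives $|H(x)|^2\le\sqrt2$.

(i) Let $Y_i=H(X_i)-\mathbb EH(X_i)$ and $T_k=Y_1+\dots+Y_k$, with $T_0=0$, so that $Z_m=|T_n|^2$. We have

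$$|Y_i|^2\le4\sqrt2\le b^2,\qquad n\,\mathbb E|Y_i|^2\le V_m\le\frac t2,\qquad n\,\mathbb E(u\cdot Y_i)^2\le b^2\ \text{ for }|u|\le1.\tag{3}$$

The last bound holds because $n\,\mathbb E(u\cdot Y_i)^2\le\int(\sum_{j<m}u_jh_j)^2f\le\|f\|_\infty|u|^2$.

Put $R_k=(t+|T_k|^2)^{1/2}$. This is the Euclidean norm of $(\sqrt t,T_k)$, so $R_k-R_{k-1}\le|Y_k|\le b$. Moreover,

$$R_k-R_{k-1}\le\frac{R_k^2-R_{k-1}^2}{2R_{k-1}}\le D_k:=\frac{T_{k-1}}{R_{k-1}}\cdot Y_k+\frac{|Y_k|^2}{2\sqrt t}.$$

Let $\mathbb E_{k-1}$ denote expectation given $X_1,\dots,X_{k-1}$. The vector $T_{k-1}/R_{k-1}$ is a function of these variables and has norm at most 1, while $Y_k$ is centered and independent of them. By (3),

$$n\,\mathbb E_{k-1}D_k\le\frac{\sqrt t}4,\qquad n\,\mathbb E_{k-1}D_k^2\le2b^2+\frac{n\,\mathbb E|Y_k|^4}{2t}\le\frac{9b^2}4.$$

Since $e^{\min(x,1)}\le1+x+x^2$ for every real $x$,

$$\mathbb E_{k-1}e^{(R_k-R_{k-1})/b}\le\mathbb E_{k-1}e^{\min(D_k/b,\,1)}\le1+\frac1n\Big(\frac{\sqrt t}{4b}+\frac94\Big).$$

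Successive conditioning gives $\mathbb Ee^{(R_n-R_0)/b}\le\exp\big(\sqrt t/(4b)+9/4\big)$. On the event $\{Z_m>t\}$, we have $R_n-R_0>(\sqrt2-1)\sqrt t$. Markov's inequality therefore yields

$$\mathbb P(Z_m>t)\le\exp\Big(\frac94-\Big(\sqrt2-\frac54\Big)\frac{\sqrt t}b\Big)\le10\,e^{-\sqrt t/(7b)}.$$

(ii) The variable $\widehat V_m=\sum_{i=1}^n|H(X_i)|^2$ is a sum of i.i.d. terms with values in $[0,\sqrt2]$. On this interval, $e^{-w/4}\le1-w/4+w^2/32\le1-w/5$. By Markov's inequality and $V_m>t/2$,

$$\mathbb P(3\widehat V_m\le t)\le e^{t/12}\,\mathbb Ee^{-\widehat V_m/4}\le e^{t/12}\Big(1-\frac{V_m}{5n}\Big)^n\le e^{t/12-t/10}=e^{-t/60}.\qquad\square$$

### 5.3 Proof of Theorem 1

*Step 1: two models at each level.* Let $\Delta=\max_{m\in\mathcal M_n}(Z_m-3\widehat V_m)_+$. The quantity $(Z_m-3\widehat V_m)_+$ is the length of the set $\{t>0:3\widehat V_m\le t<Z_m\}$. Therefore

$$\mathbb E\Delta\le\int_0^{+\infty}\mathbb P(A_t)\,dt,\qquad A_t=\bigcup_{m\in\mathcal M_n}\{3\widehat V_m\le t<Z_m\}.$$

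Fix $t>0$. As $V_m$ is nondecreasing, there is a deterministic $p\in\{0,\dots,m_n\}$ such that, for $m\in\mathcal M_n$, $2V_m\le t$ holds exactly when $m\le p$. For $m\le p$ we have $Z_m\le Z_p$, and for $m>p$ we have $\widehat V_m\ge\widehat V_{p+1}$. Hence

$$A_t\subset\{Z_p>t\}\cup\{3\widehat V_{p+1}\le t\},$$

where the first event is omitted if $p=0$ and the second if $p=m_n$. Proposition 2(i) applies to the first event and Proposition 2(ii) to the second. Thus

$$\mathbb E\Delta\le\int_0^{+\infty}\big(10\,e^{-\sqrt t/(7b)}+e^{-t/60}\big)\,dt=980\,b^2+60\le1000\,b^2.\tag{4}$$

*Step 2: a deterministic inequality.* For all $k,m\in\mathcal M_n$,

$$\|\hat f_k-f\|^2+2\big(\|\hat f_k\|^2-\|\hat f_m\|^2\big)\le4\|f-f_m\|^2+\frac{2Z_m+5Z_k}n.\tag{5}$$

To see this, put $\xi_j=\hat a_j-a_j$ and expand both sides in the basis. The index $j$ contributes as follows.

| Range of $j$ | Left side | Right side |
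|---|---|---|
| $j<\min(k,m)$ | $\xi_j^2$ | $7\xi_j^2$ |
| $m\le j<k$ | $\xi_j^2+2\hat a_j^2$ | $4a_j^2+5\xi_j^2$ |
| $k\le j<m$ | $a_j^2-2\hat a_j^2$ | $2\xi_j^2$ |
| $j\ge\max(k,m)$ | $a_j^2$ | $4a_j^2$ |

In each row the left entry is at most the right one. For the two middle rows, this follows from $(x+y)^2\le2x^2+2y^2$.

*Step 3: conclusion.* Fix $m\in\mathcal M_n$. By (2), $\|\hat f_{\hat m}\|^2-\|\hat f_m\|^2\ge\kappa(\widehat V_{\hat m}-\widehat V_m)/n$. Inserting this in (5) with $k=\hat m$ gives

$$\|\hat f_{\hat m}-f\|^2\le4\|f-f_m\|^2+\frac{2Z_m+2\kappa\widehat V_m}n+\frac{5Z_{\hat m}-2\kappa\widehat V_{\hat m}}n.$$

As $2\kappa\ge15$, the last term is at most $5\Delta/n$. Taking expectations and using (4), we obtain

$$\mathbb E\|\hat f_{\hat m}-f\|^2\le4\|f-f_m\|^2+(2+2\kappa)\frac{V_m}n+\frac{5000\,b^2}n.$$

Since $2+2\kappa\le4\kappa$ and $m$ is arbitrary, the theorem follows. $\square$
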